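\documentclass[conference,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\Sym}{\mathbb{S}^{n}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{A Short Proof of Local Existence-Uniqueness for Linear Exponential Quadratic Gaussian Covariance Steering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cherian, Isik and Halder that the boundary value problem of linear exponential quadratic Gaussian (LEQG) covariance steering has a unique local $\mathcal{C}^1$ branch of solutions through the risk-neutral one. The crux is the nonsingularity of a Jacobian, which we obtain without computing that Jacobian. The trace of the product of the costate variation and the covariance variation has derivative equal to minus a square, and controllability does the rest. The proof uses no Hamiltonian transition matrix, symplectic identity, closed form solution, Kronecker product or eigenvalue. It applies unchanged when the noise and input channels differ. We illustrate it on a scalar example.
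\end{abstract}

\section{Introduction}\label{sec:Intro}
Given the quadratic cost
\begin{align}
C:=\frac12\int_0^1\left(x_t^\top Q_tx_t+u_t^\top R_tu_t\right)\dd t
\end{align}
and a risk-sensitivity parameter $\theta\in\mathbb{R}$, the \emph{LEQG covariance steering problem} of Cherian, Isik and Halder \cite{CIH} reads
\begin{subequations}\label{LEQG}
\begin{align}
\inf_{\gamma\in\Gamma}\quad&\frac1\theta\log\mathbb{E}\left[\exp(\theta C)\right]\\
\text{subject to}\quad&\dd x_t=(A_tx_t+B_tu_t)\,\dd t+F_t\,\dd w_t,\\
&x_0\sim\mathcal{N}(0,\Sigma_0),\quad x_1\sim\mathcal{N}(0,\Sigma_1).\label{Endpoints}
\end{align}
\end{subequations}
Here $x_t\in\mathbb{R}^n$, $u_t=\gamma(t,x_t)\in\mathbb{R}^m$, and $w$ is a standard Wiener process independent of $x_0$. The set $\Gamma$ consists of the Markov policies with finite expected energy. At $\theta=0$, the \emph{risk-neutral} case, the objective is read as $\mathbb{E}[C]$. Our assumptions are those of \cite{CIH}.

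\noindent\textbf{Assumptions.}
\begin{itemize}
\item[A1.] $A_t,B_t,F_t$ are continuous on $[0,1]$, and $(A_t,B_t)$ is uniformly controllable.
\item[A2.] $Q_t\succeq0$ and $R_t\succ0$ are continuous on $[0,1]$.
\item[A3.] $\Sigma_0\succ0$ and $\Sigma_1\succ0$.
\end{itemize}
Uniform controllability means that the reachability Gramian of each subinterval is nonsingular \cite{CGP3}. We use this only for the whole interval:
\begin{align}
W:=\int_0^1\Phi_tB_tB_t^\top\Phi_t^\top\,\dd t\succ0,\label{Gramian}
\end{align}
where $\Phi_t$ is the state transition matrix of $A$ from time $t$ to time $1$.

The main theorem of \cite{CIH} concerns a pair of coupled Riccati equations associated with \eqref{LEQG}. It asserts that, for matched noise and input channels, their risk-neutral solution continues uniquely to small $\theta$. By the implicit function theorem, this comes down to the nonsingularity of one Jacobian. It is this step that we simplify.

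\noindent\textbf{Related Works.} The Riccati equation of LEQG control is due to Jacobson \cite{Jacobson}. Chen, Georgiou and Pavon \cite{CGP1,CGP3} solved risk-neutral covariance steering in closed form for matched channels. For $\theta\neq0$, Behjoo \cite[Sec.~V]{Behjoo} treats isotropic data, for which the equations split into scalar ones.

We know of two earlier routes to the required nonsingularity, and both compute the Jacobian. The proof in \cite[Sec.~III]{CIH} lifts the Riccati equations to Hamiltonian systems and uses symplectic identities to write the Jacobian as a difference of Kronecker products. It then inserts the closed form solution of \cite{CGP3} and diagonalizes two matrices simultaneously. Liu and Tsiotras \cite{LT1,LT2} study the risk-neutral problem with general channels through the map from initial costate to terminal covariance, which we also use. They establish invertibility and monotonicity properties of the blocks of the Hamiltonian transition matrix, write the map in these blocks, and obtain its Jacobian as an integral of Kronecker products \cite[Sec.~V, eq.~(36)]{LT2}.

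The idea we use instead is borrowed from mean field games. Pairing a variation of the value function with a variation of the density is the uniqueness argument of Lasry and Lions \cite{LL}; see \cite{CDLL} for its use on linearized systems. Solutions at which the linearized system has trivial kernel are studied in \cite{BC}, and are perturbed via the implicit function theorem in \cite{BLS}. Our identity \eqref{Identity} is the matrix form of this pairing.

\noindent\textbf{Contributions.} In this note, we
\begin{itemize}
\item prove \cite[Theorem 1]{CIH} in full, with one trace identity in place of the Jacobian formula and its spectral analysis (Theorem \ref{thm:Main} and Sec.~\ref{sec:Proofs}),
\item observe that this proof needs no relation between the noise and input channels,
\item check the identity and find the slope of the branch in an example (Sec.~\ref{sec:Example}).
\end{itemize}

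\noindent\textbf{Notations and acronyms.} We write $\Sym$ for the real symmetric $n\times n$ matrices, $\Sym_{++}$ for the positive definite ones, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. We set
\[
N_t:=B_tR_t^{-1}B_t^\top,\qquad D_t:=F_tF_t^\top.
\]
The subscript $t\mid\theta$ indicates time $t$ and parameter $\theta$; subscripts are dropped inside differential equations. BVP stands for boundary value problem, and STM for state transition matrix.

\section{Main Results}\label{sec:Main}
\subsection{The Boundary Value Problem}
The controller for \eqref{LEQG} given in \cite[eqs.~(4)-(5)]{CIH} is
\begin{align}
\gamma(t,x)=-R_t^{-1}B_t^\top\Pi_{t\mid\theta}\,x,\label{Feedback}
\end{align}
where the $\Sym$-valued pair $(H,\Pi)$ solves the BVP
\begin{subequations}\label{BVP}
\begin{align}
-\dot H&=A^\top H+HA+HNH-Q-\theta\,\Pi D\Pi\nonumber\\
&\quad-(\Pi+H)(N-D)(\Pi+H),\label{Hdot}\\
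-\dot\Pi&=A^\top\Pi+\Pi A+Q-\Pi(N-\theta D)\Pi,\label{Pidot}\\
\Sigma_0^{-1}&=\Pi_{0\mid\theta}+H_{0\mid\theta},\quad\Sigma_1^{-1}=\Pi_{1\mid\theta}+H_{1\mid\theta}.
\end{align}
\end{subequations}
The channels are called \emph{matched} when
\begin{align}
D_t=N_t\quad\forall t\in[0,1].\label{Matched}
\end{align}

\subsection{Parametric Solution Structure}
For $Y\in\Sym$, start \eqref{Hdot}-\eqref{Pidot} from $\Pi_{0\mid\theta}=Y$ and $H_{0\mid\theta}=\Sigma_0^{-1}-Y$. Call $(\theta,Y)$ \emph{admissible} if the solution exists on all of $[0,1]$. The solutions of \eqref{BVP} then correspond to the admissible roots of\footnote{This is the map $G$ of \cite[eq.~(16)]{CIH}. There, under \eqref{Matched}, the same $\Pi,H$ are written as matrix fractions, and admissibility means that the denominators $X,\hat X$ are invertible on $[0,1]$. The two notions agree. If the denominators are invertible, the fractions solve \eqref{Hdot}-\eqref{Pidot} on $[0,1]$. Conversely, if $\Pi,H$ exist on $[0,1]$, let $X,\hat X$ be the STMs from time $0$ of $A+(\theta-1)N\Pi$ and $A+NH$. These are invertible, and substitution shows that $(X,\Pi X)$ and $(\hat X,-H\hat X)$ solve the defining equations \cite[eq.~(10)]{CIH}.}
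\begin{align}
G(\theta,Y):=\Pi_{1\mid\theta}+H_{1\mid\theta}-\Sigma_1^{-1}.\label{defG}
\end{align}

Under A1-A3 and \eqref{Matched}, the risk-neutral equation $G(0,Y)=0$ has exactly one admissible root \cite[Theorem 1]{CGP3}. As in \cite{CIH}, this root is the given base point of the theorem. Our proof uses nothing about it except that it is an admissible root.

\begin{theorem}\label{thm:Main}
Assume A1-A3 and \eqref{Matched}, and let $Y^-$ be the admissible root of $G(0,\cdot)$. There are an open interval $\mathcal{I}\ni0$, an open set $\mathcal{U}\subset\Sym$ containing $Y^-$, and a $\mathcal{C}^1$ map $h:\mathcal{I}\to\mathcal{U}$ with $h(0)=Y^-$, such that every $(\theta,Y)\in\mathcal{I}\times\mathcal{U}$ is admissible and satisfies
\begin{align}
G(\theta,Y)=0\iff Y=h(\theta).\label{Branch}
\end{align}
In particular, $h$ is the only map $\mathcal{I}\to\mathcal{U}$ with $G(\theta,h(\theta))\equiv0$. For $\theta\in\mathcal{I}$, the controller \eqref{Feedback} with $\Pi_{0\mid\theta}=h(\theta)$ lies in $\Gamma$ and meets \eqref{Endpoints}.

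Without \eqref{Matched}, the same holds for any admissible root $Y^-$ of $G(0,\cdot)$.
\end{theorem}

\begin{remark}
The matched case is \cite[Theorem 1]{CIH}, including the invertibility claim in its footnote. There, as here, the solution branch is a branch of roots of $G$. The relation between \eqref{BVP} and the minimizers of \eqref{LEQG} is the subject of a separate statement \cite[Proposition 1]{CIH}, which we neither use nor assert. On that question, see also \cite[Sec.~III-B]{Behjoo}.
\end{remark}

\section{Proofs and Auxiliary Results}\label{sec:Proofs}
The proof has two independent ingredients:
\[
\boxed{\text{Proposition \ref{prop:Cov}}}\longrightarrow\boxed{\text{Theorem \ref{thm:Main}}}\longleftarrow\boxed{\text{Lemma \ref{lem:Key}}}
\]
Beyond these, we need only two textbook facts.
\begin{itemize}
\item[F1.] \emph{Smooth dependence} \cite[Ch.~V, Theorems 2.1 and 3.1]{Hartman}. Let $v(t,z,\theta)$ and its first derivatives in $(z,\theta)$ be continuous. The pairs $(\theta,z_0)$ for which the solution of $\dot z=v(t,z,\theta)$ exists on $[0,1]$ form an open set. On it, $z_t$ is $\mathcal{C}^1$ in $(\theta,z_0)$, and its directional derivatives in $z_0$ solve the linearized equation.
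\item[F2.] \emph{Implicit function theorem} \cite[Theorem 9.28]{Rudin}. Let $f(\theta,Y)$ be $\mathcal{C}^1$ on an open set, with a zero at which $\partial_Yf$ is invertible. In some product neighborhood $\mathcal{I}\times\mathcal{U}$ of that point, the zeros of $f$ form the graph of a $\mathcal{C}^1$ map $\mathcal{I}\to\mathcal{U}$.
\end{itemize}

We first undo the change of variable \cite{CGP1,CIH} by which $H$ was introduced, and return to the closed-loop covariance $\Sigma_{t\mid\theta}$. With $K:=A-N\Pi$, it solves
\begin{align}
\dot\Sigma=K\Sigma+\Sigma K^\top+D,\qquad\Sigma_{0\mid\theta}=\Sigma_0.\label{Sigmadot}
\end{align}

\begin{proposition}\label{prop:Cov}
Suppose the solution of \eqref{Pidot} with $\Pi_{0\mid\theta}=Y$ exists on $[0,1]$. Then $\Sigma_{t\mid\theta}\succ0$ on $[0,1]$, the pair $(\theta,Y)$ is admissible, and $G(\theta,Y)=\Sigma_{1\mid\theta}^{-1}-\Sigma_1^{-1}$.
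\end{proposition}
\begin{proof}
The linear equation \eqref{Sigmadot} is solvable on $[0,1]$. Since $\Sigma_0\succ0$ and $D\succeq0$, variation of constants gives $\Sigma\succ0$. The inverse $\Lambda:=\Sigma^{-1}$ satisfies
\begin{align*}
-\dot\Lambda&=K^\top\Lambda+\Lambda K+\Lambda D\Lambda\\
&=A^\top\Lambda+\Lambda A+(\Lambda-\Pi)N(\Lambda-\Pi)\\
&\quad-\Pi N\Pi-\Lambda(N-D)\Lambda.
\end{align*}
Subtracting \eqref{Pidot} shows that $\Lambda-\Pi$ solves \eqref{Hdot}. It starts at $\Sigma_0^{-1}-Y$, so $H=\Lambda-\Pi$ on $[0,1]$.
\end{proof}

At $\theta=0$, the linearization of \eqref{Pidot} and \eqref{Sigmadot}, for variations $P$ of $\Pi$ and $S$ of $\Sigma$, is
\begin{subequations}\label{Linearized}
\begin{align}
\dot P&=-K^\top P-PK,\label{Pdot}\\
\dot S&=KS+SK^\top-NP\Sigma-\Sigma PN.
\end{align}
\end{subequations}

\begin{lemma}\label{lem:Key}
Let $\Pi:[0,1]\to\Sym$ and $\Sigma:[0,1]\to\Sym_{++}$ be continuous, and let $K=A-N\Pi$. If $P,S:[0,1]\to\Sym$ solve \eqref{Linearized} with $S_0=S_1=0$, then $P\equiv0$.
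\end{lemma}
\begin{proof}
In the derivative of $\tr(PS)$, the four terms containing $K$ cancel by cyclicity of the trace. What remains is
\begin{align}
\frac{\dd}{\dd t}\tr(PS)&=-2\tr(PNP\Sigma)\nonumber\\
&=-2\big\|R^{-1/2}B^\top P\,\Sigma^{1/2}\big\|_{\mathrm F}^2.\label{Identity}
\end{align}
Since $\tr(PS)$ vanishes at $t=0$ and at $t=1$, we get $B^\top P\equiv0$. Then \eqref{Pdot} reads $\dot P=-A^\top P-PA$, whence $P_t=\Phi_t^\top P_1\Phi_t$. As $\Phi_t$ is invertible, $B^\top P\equiv0$ now says that $B_t^\top\Phi_t^\top P_1\equiv0$. Thus $WP_1=0$, and \eqref{Gramian} gives $P_1=0$. Hence $P\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
The system \eqref{Pidot}, \eqref{Sigmadot} is continuous in $t$ and polynomial in $(\Pi,\Sigma,\theta)$. By F1 and Proposition \ref{prop:Cov}, the admissible pairs form an open set, on which
\[
f(\theta,Y):=\Sigma_{1\mid\theta}-\Sigma_1\in\Sym
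\]
is $\mathcal{C}^1$ and has the same zeros as $G$.

For $Z\in\Sym$, F1 gives $\partial_Yf(0,Y^-)Z=S_1$, where $(P,S)$ solves \eqref{Linearized} along the risk-neutral trajectory with $(P_0,S_0)=(Z,0)$. By Lemma \ref{lem:Key}, $S_1=0$ forces $Z=0$. So $\partial_Yf(0,Y^-):\Sym\to\Sym$ is injective, hence invertible, and F2 yields $\mathcal{I}$, $\mathcal{U}$ and $h$ satisfying \eqref{Branch}.

Finally, \eqref{Feedback} is linear with continuous gain, so it lies in $\Gamma$ and gives $x_t\sim\mathcal{N}(0,\Sigma_{t\mid\theta})$. For $Y=h(\theta)$ we have $\Sigma_{1\mid\theta}=\Sigma_1$, which is \eqref{Endpoints}. Condition \eqref{Matched} was not used.
\end{proof}

\begin{remark}
Lemma \ref{lem:Key} also recovers the uniqueness of the risk-neutral root. A polynomial map $q$ of degree two satisfies $q(a)-q(b)=q'\big(\tfrac{a+b}{2}\big)(a-b)$. So, given two admissible roots of $G(0,\cdot)$, the difference $(P,S)$ of their trajectories $(\Pi,\Sigma)$ solves \eqref{Linearized} along the average of these trajectories. Since $S_0=S_1=0$, the roots coincide.
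\end{remark}

\begin{remark}
For mismatched channels, Liu and Tsiotras \cite[Lemma 8]{LT2} show that a risk-neutral root exists for all $\Sigma_0,\Sigma_1\succ0$, under A2, when $A$ is $\mathcal{C}^{n-1}$, $B$ is $\mathcal{C}^{n}$, $F$ is continuous, and $(A_t,B_t)$ is controllable on every subinterval. The last sentence of Theorem \ref{thm:Main} thus applies to all such data.
\end{remark}

\section{Numerical Example}\label{sec:Example}
The following instance can be worked by hand. Take $n=1$, $A=Q=0$, $B=F=R=1$, $\Sigma_0=2$ and $\Sigma_1=1$. Equations \eqref{Pidot} and \eqref{Sigmadot} become
\[
\dot\Pi=(1-\theta)\Pi^2,\qquad\dot\Sigma=1-2\Pi\Sigma.
\]
The risk-neutral solution is $\Pi_{t\mid0}=1/(2-t)$, $\Sigma_{t\mid0}=2-t$, so $Y^-=1/2$. Starting \eqref{Linearized} from $(P_0,S_0)=(1,0)$ gives
\[
P_t=\frac{4}{(2-t)^2},\qquad S_t=(2-t)^2-4.
\]
Both sides of \eqref{Identity} equal $-32/(2-t)^3$, and $\partial_Yf(0,Y^-)=S_1=-3$.

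With $Y=1/2$ held fixed, differentiating at $\theta=0$ gives $\partial_\theta\Pi=-t/(2-t)^2$ and $\partial_\theta\Sigma=t^2/2$. Hence $\partial_\theta f(0,Y^-)=1/2$ and $h'(0)=1/6$. Along the branch,
\[
\frac{\dd}{\dd\theta}\Sigma_{t\mid\theta}\Big|_{\theta=0}=\frac{t^2}{2}+\frac{S_t}{6}=-\frac23\,t(1-t).
\]
So, to first order, risk aversion lowers the variance at every interior time. This agrees with the trend reported for the double integrator in \cite[Sec.~IV]{CIH}.

\section{Concluding Remarks}
Local existence-uniqueness for the LEQG covariance steering BVP rests on two facts: the covariance stays positive definite, and $(A_t,B_t)$ is controllable. Identity \eqref{Identity} turns them into nonsingularity of the Jacobian, with no formula needed for either the Jacobian or the base point. At $\theta\neq0$, the same computation adds the term $-2\theta\tr(PD\Pi S)$ to the right side of \eqref{Identity}. This term has no evident sign, so the argument does not decide the global continuation question raised in \cite[Sec.~V]{CIH}.

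\end{document}
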